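# Deterministic Mutual Learning of High-Dimensional Halfspaces with Short Messages Is Exponentially Hard for Four or More Agents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In mutual online concept learning, agents with different linear threshold concepts meet in pairs, label a common instance, and adapt when their labels differ. With a fixed teacher, a margin $\gamma$ limits the number of mistakes to $1/\gamma^2$. This paper asks what the margin of the agents' *initial* concepts guarantees for a population. Pairs and instances are chosen adversarially, agents know their partners' names, and the population as a whole must never abandon a label on which it was initially unanimous.

Three agents need only $O(1/\gamma^2)$ mistakes. For $N\ge4$ agents, small $\gamma$ and sufficiently large dimension $n$, every deterministic algorithm that exchanges $o(n)$ bits per mistake can be forced to make $N\cdot2^{\Omega(1/\gamma)}$ mistakes. This holds even with Boolean instances, arbitrary concepts, and unlimited memory and computation. For fixed $N$ the exponent is tight up to a logarithmic factor: a deterministic algorithm exchanging four bits per mistake makes $(N/\gamma)^{O(1/\gamma)}$ mistakes in every dimension. If coins and messages are hidden from the adversary, then messages of length logarithmic in $n$ bring the count down to $N/\gamma^2$ with high probability.

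**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems; I.2.6 [Artificial Intelligence]: Learning

**Keywords:** Mutual learning, Mistake bounds, Margin, Consensus, Reverse hypercontractivity

## 1. INTRODUCTION

Agents that have no common standard must build shared concepts out of their failures to understand one another. Wang and Gasser [19] posed this as an online learning problem and asked when it converges. They proposed the *mutual perceptron*, in which two agents who disagree on an instance take opposite perceptron steps, and they proved a finite mistake bound for it. Their theorem assumes a margin for every weight vector that any agent holds during the run. That is a condition on the outcome of learning. The classical theorem of Novikoff [17] assumes a margin only for the concept given at the start.

Does a population have a Novikoff theorem? That is, if the initial concepts have margin $\gamma$, can *any* adaptation mechanism bring the agents into agreement after $\mathrm{poly}(1/\gamma)$ mistakes? We answer this for worst-case pairs and instances and for algorithms that respect unanimity, as defined in Section 2.

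1. **With three agents, yes.** A deterministic algorithm makes at most $53/\gamma^2$ mistakes and sends no messages (Theorem 1).

2. **With secret coins, yes.** For every $N$, a randomized algorithm with short messages makes at most $(N-1)/\gamma^2$ mistakes with high probability (Theorem 2).

3. **With four or more deterministic agents, no.** If messages have $o(n)$ bits, $\gamma$ is small and the dimension $n$ is large enough, then every algorithm makes $N\cdot2^{\Omega(1/\gamma)}$ mistakes in the worst case (Theorem 3).

4. **For fixed $N\ge4$, the exponent $1/\gamma$ is right up to a logarithmic factor.** Four bits per mistake suffice for a deterministic bound of $(N/\gamma)^{O(1/\gamma)}$ in every dimension (Theorem 4).

Theorem 3 is the main result. It shows that agreeing on a concept can be exponentially harder than being taught one. This remains true if the agents appoint one of their number as teacher, because the pupils must also agree with each other.

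The obstacle is that every instance is seen by only two agents. Three pupils have therefore seen no instance in common, and they cannot place a provisional decision boundary in exactly the same position. We show that their disagreements can be kept up for exponentially many rounds while revealing almost nothing about the teacher's concept.

## 2. FRAMEWORK OF MUTUAL LEARNING WITH A MARGIN

There are $N\ge2$ agents, named $1,\dots,N$. They know $N$, the dimension $n$, and a number $\gamma\in(0,1]$. We set $\mathrm{sgn}(0)=-1$. The framework has five elements.

**Concept.** Agent $i$ privately receives a vector $w_i$ in the unit ball of $\mathbb R^n$. Its *initial label* for $x$ is $\mathrm{sgn}(w_i\cdot x)$. At every moment it holds one concept $c_i$. This may be any function from the unit ball to $\{\pm1\}$, determined by everything the agent has seen so far. Memory and computation are unlimited.

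**Instance.** A point $x$ of the unit ball is *legal* if $|w_i\cdot x|\ge\gamma$ for every $i$.

**Interaction.** In each round an adversary selects two agents $i,j$ and a legal instance $x$. These two see $x$, each other's names, and the labels $c_i(x),c_j(x)$. The round is a *mistake* if the labels differ.

**Adaptation.** After a mistake the two agents may hold a conversation of at most $b$ bits in total. They may then change their concepts.

**Faithfulness.** An algorithm is *faithful* if the following holds at all times. Whenever all the initial labels of a legal instance equal $y$, at least one agent currently gives it the label $y$.

Let $M(N,\gamma,n,b)$ be the least worst-case number of mistakes of a faithful deterministic algorithm.

### 2.1 Comments

**Why faithfulness.** Without some such condition, all agents could adopt a constant concept. Ours is a weak form of the validity condition of distributed consensus. The mutual perceptron satisfies it, because its updates preserve the sum of the weight vectors. So does any algorithm in which one agent keeps its initial labels.

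**Strength of the model.** As in [19], an agent uses the same concept with all partners. The game in [19] draws pairs at random and lets an agent produce the instance, but its mistake bound holds for every sequence meeting its assumptions. We study bounds of that worst-case kind. Names, memory and messages are additions, and they make the lower bound stronger.

Our algorithms do use names. In all of them agent 1, the *leader*, keeps the concept $\mathrm{sgn}(w_1\cdot x)$, so they are faithful. The other agents are called *followers*. The lower bound assumes no such arrangement.

**Closely related work: agreement and distributed learning.** Concept convergence has been studied through argumentation [18], and agreement on predictions through conversation protocols [10]. Communication-limited learning has been studied for distributed samples [3] and for joint regret [14]. Dagan and Feldman [11] prove an exponential sample lower bound for large-margin learning by *non-interactive* protocols under privacy or communication constraints. Our agents interact freely, and their cost is disagreement with one another.

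Blondal et al. [5] show that extending the large-margin class to total concepts forces a Littlestone dimension that grows with $n$. That result also concerns the difficulty of placing boundaries consistently. Theorem 4 shows, however, that mutual learning still has a dimension-free bound.

**Closely related work: techniques.** The lower bound uses reverse hypercontractivity [6, 8], which was applied to agreement from correlated data in [16]. A related Gaussian correlation inequality underlies the Gap-Hamming lower bound [7]. Chains of indistinguishable configurations are classical in consensus [12]. Lemma 2 is a continuous form of the known fact that $k$ thresholds embed with margin $\Omega(1/\log k)$ [4, 13]. The algorithms use $\ell_2$-sampling [9], median-of-means amplification [1], and weighted experts that split on a guessed label [2, 15].

## 3. TWO CASES IN WHICH THE PERCEPTRON BOUND SURVIVES

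We recall the single-agent theorem [17]. Let $\|w\|\le1$, and consider examples $(x,y)$ with $\|x\|\le1$ and $y\,w\cdot x\ge\gamma$. Start from $u=0$, and perform $u\leftarrow u+yx$ only when $y\,u\cdot x\le0$. Then at most $1/\gamma^2$ updates occur.

### 3.1 Three agents

Two followers can build a common vector from the instances they have seen together. Each departs from it only on strong private evidence.

**Theorem 1.** *For $N\le3$ and every $n$, $M(N,\gamma,n,0)\le53/\gamma^2$.*

*Proof.* The case $N=2$ is the single-agent theorem. For $N=3$, both followers keep a vector $v$, and follower $i$ also keeps a private vector $r_i$. All three vectors start at zero. Put
$$c_i(x)=\begin{cases}\mathrm{sgn}(r_i\cdot x)&\text{if }|r_i\cdot x|\ge2,\\ \mathrm{sgn}(v\cdot x)&\text{otherwise,}\end{cases}\qquad \Psi=\|v\|^2+\|r_2\|^2+\|r_3\|^2 .$$

If follower $i$ disagrees with the leader's label $y$, it sets $r_i\leftarrow r_i+yx$. Since $y\,r_i\cdot x<2$ beforehand, $\Psi$ grows by at most 5.

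If the followers disagree, let $s=-\mathrm{sgn}(v\cdot x)$. Exactly one follower $i$ gave the label $s$, and for it $s\,r_i\cdot x\ge2$. Both followers set $v\leftarrow v+sx$, and follower $i$ sets $r_i\leftarrow r_i-sx$. Then $\|v\|^2$ grows by at most 1 and $\|r_i\|^2$ falls by at least 3.

After $L$ mistakes of the first kind and $L'$ of the second, $0\le\Psi\le5L-2L'$. The second kind leaves $v+r_2+r_3$ unchanged. Hence
$$\gamma L\le w_1\cdot(v+r_2+r_3)\le\sqrt{3\Psi}\le\sqrt{15L}.$$
So $L\le15/\gamma^2$ and $L'\le5L/2$. □

### 3.2 Secret coins

A random summary of the leader's vector can act as a referee, provided the adversary cannot see it.

**Theorem 2.** *For all $N,\gamma,n$ and $\delta\in(0,1)$, there is a faithful randomized algorithm with*
$$b=O\!\left(\gamma^{-2}\log\frac{N}{\gamma\delta}\,\log\frac{2n}{\gamma}\right)$$
*that makes at most $(N-1)/\gamma^2$ mistakes with probability at least $1-\delta$. The adversary may see the initial vectors and all current concepts, but not the coins or messages.*

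*Proof.* The leader truncates the coordinates of $w_1$ toward zero, to $O(\log(2n/\gamma))$ bits each. This gives $\tilde w$ with $\|\tilde w\|\le1$ and $\|\tilde w-w_1\|\le\gamma/2$. For legal $x$, the number $\tilde w\cdot x$ has the leader's sign and absolute value at least $\gamma/2$. In particular we may assume $\tilde w\ne0$.

Draw an index $j$ with probability $\tilde w_j^2/\|\tilde w\|^2$. Then $x_j/\tilde w_j$ has mean $\tilde w\cdot x/\|\tilde w\|^2$ and second moment at most $1/\|\tilde w\|^2$. By Chebyshev's inequality, an average of $\lceil16/\gamma^2\rceil$ independent copies has the leader's sign with probability at least $3/4$. For a fixed legal $x$, the majority sign of $O(\log(N/(\gamma\delta)))$ such averages is wrong with probability at most $\delta\gamma^2/N$. The leader draws all the pairs $(j,\tilde w_j)$ once. Call this list the *sketch*.

Follower $i$ holds the concept $\mathrm{sgn}(u_i\cdot x)$, starting from $u_i=0$. At a mistake, an agent who has the sketch passes it to the other. One of them has it, because followers who have taken part in no mistake agree everywhere. Both compute the sketch's label $y$. If the agent whose label was $-y$ is a follower, it adds $yx$ to its vector.

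Fix the adversary's coins, and consider the ideal run in which $y$ is always the leader's label. This run does not depend on the sketch. By the single-agent theorem it has at most $(N-1)/\gamma^2$ mistakes. The real run coincides with it unless the sketch is wrong on one of these instances, which has probability at most $\delta$. □

## 4. AN EXPONENTIAL LOWER BOUND FOR FOUR OR MORE AGENTS

The adversary will move an instance continuously from a unanimously negative point to a unanimously positive one. The path crosses the agents' initial boundaries one at a time. While it crosses the boundary of one agent, the adversary consults only three others. We show that these three cannot all change their label without disagreeing somewhere. The boundary being crossed has exponentially many possible positions, and each disagreement rules out at most one.

### 4.1 Two tools

We use the following case of [8, Theorem 1(ii)]. Let $(Y,Z)$ be jointly Gaussian vectors whose covariance satisfies $\Sigma\succeq p\,\mathrm{diag}(\Sigma_{YY},\Sigma_{ZZ})$, where $0<p<1$. Then for all measurable sets $A,B$,
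$$\Pr(Y\in A,\ Z\in B)\ge\big(\Pr(Y\in A)\Pr(Z\in B)\big)^{1/p}.\tag{1}$$
This allows us to change correlations that no single agent observes.

**Lemma 1.** *Let $P,P'$ be nondegenerate centered Gaussian laws for a triple of vectors $(U,Y,Z)$. Suppose they agree on $(U,Y)$ and on $(U,Z)$. Then there is a constant $K$ with the following property. For every $n$, and for $n$ independent copies of the triple, every measurable event of the form $\Omega=\{(U,Y)\in A,\ (U,Z)\in B\}$ satisfies $P(\Omega)\ge P'(\Omega)^K$.*

*Proof.* The claim is trivial if $Y$ or $Z$ is empty. Otherwise, under $P$, the conditional covariance of $(Y,Z)$ given $U$ is positive definite and does not depend on the value of $U$. So it meets the hypothesis of (1) for some $p$, and the same $p$ works for $n$ copies.

Let $\alpha,\beta$ be the conditional probabilities, given $U$, of the two events that define $\Omega$. They are the same under $P$ and $P'$. Since $P'(\Omega\mid U)\le\min(\alpha,\beta)$,
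$$P(\Omega\mid U)\ge(\alpha\beta)^{1/p}\ge P'(\Omega\mid U)^{2/p}.$$
Average over $U$ and apply Jensen's inequality, with $K=2/p$. □

The second tool is a path that crosses $2^D$ boundaries one at a time. Take orthonormal vectors $e_v$, indexed by the binary strings $v$ of length at most $D$. A string $\theta$ of length $D$ is a *leaf*. Let $a_\theta$ be the sum of $e_v$ over the $D+1$ prefixes $v$ of $\theta$.

**Lemma 2.** *There is a polygonal path from $-e_\emptyset$ to $e_\emptyset$ on which every point $z$ satisfies $\|z\|^2\le D+1$, and satisfies $a_\theta\cdot z\in\{\pm1\}$ for all leaves $\theta$ with at most one exception.*

*Proof.* For $D=0$ take the straight segment. For $D\ge1$, let $\Gamma_0,\Gamma_1$ be the paths for the two subtrees, whose roots are $e_0$ and $e_1$. Concatenate four pieces:

- the segment from $-e_\emptyset$ to $-e_0-e_1$;
- the path $\Gamma_0-e_1$;
- the path $e_0+\Gamma_1$;
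- the segment from $e_0+e_1$ to $e_\emptyset$.

On the first segment all the products equal $-1$, and on the last they equal $+1$. On both, $\|z\|^2\le2$. On each middle piece, the leaves of one subtree have constant product $\pm1$, and the induction hypothesis covers the other subtree. The squared norm there is at most $D+1$. □

### 4.2 The adversary's scripts

Fix $N\ge4$, $\gamma\le1/8$ and $b=b(n)=o(n)$. Put
$$D=\lfloor2/(\pi\gamma)\rfloor-4\ge1,\qquad Q=\lfloor N/4\rfloor,\qquad T=Q(2^D-1).$$
Fix a faithful deterministic algorithm for each $n$ in an infinite set $\mathcal N$. Where an agent's behavior is undefined because the run is not legal, define it arbitrarily as a function of what that agent has seen, still within the message budget.

A sequence of probabilities is *negligible* if, for some $c>0$, it is at most $e^{-cn}$ for all large $n\in\mathcal N$. Finite sums and fixed positive powers of negligible sequences are negligible.

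Form $Q$ disjoint *quartets* of agents, and give the members of each quartet the *types* $1,2,3,4$. Leftover agents get type 1. We work in a formal Euclidean space with an orthonormal basis of three kinds of symbols:

- a root $r_g$ for each type $g$;
- a symbol $e_{q,g,v}$ for each quartet $q$, type $g$, and nonempty binary string $v$ of length at most $D$;
- noise symbols $\xi_1,\dots,\xi_T$.

*Tree $(q,g)$* consists of the root $r_g$ and the symbols $e_{q,g,v}$. Let $\Gamma_{q,g}$ be the path of Lemma 2 in this tree, translated by $\sum_{h<g}r_h-\sum_{h>g}r_h$. It runs from $p_{g-1}$ to $p_g$, where
$$p_g=\sum_{h\le g}r_h-\sum_{h>g}r_h\qquad(0\le g\le4).$$
Its points have squared norm at most $D+4$.

**Definition 1.** A *template* for round $t$ is a vector
$$[z+\eta]:=z+\eta+a\xi_t .$$
Here $z$ lies on some $\Gamma_{q,g}$, the vector $\eta\in\mathrm{span}(\xi_1,\dots,\xi_{t-1})$ has norm at most 1, and $a\ge1$ is chosen to make the squared norm of the template equal to $D+6$.

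**Definition 2.** A *move* consists of a pair of agents and a template. There are two kinds.

- A *pole move* has any pair, and the template $[p_0]$ or $[p_4]$.
- A *$(q,g)$-move* has two members of quartet $q$, neither of type $g$, and a template $[z+\eta]$ with $z\in\Gamma_{q,g}$. If this point of the path has an exceptional leaf in Lemma 2, the move *spoils* that leaf of tree $(q,g)$.

We now turn symbols into random inputs. Let $\theta=(\theta_{q,g})$ choose one leaf in each tree. Under the law $P_\theta$, take independent standard Gaussians $f_{g,\ell}$ for $1\le g\le4$ and $1\le\ell\le D$. Set $e_{q,g,v}=f_{g,|v|}$ whenever $v$ is a prefix of $\theta_{q,g}$. Every other symbol is a further independent standard Gaussian. Templates become Gaussian variables by linearity. Put
$$W_g=r_g+f_{g,1}+\dots+f_{g,D}.$$
If $X_1,\dots,X_t$ are templates for rounds $1,\dots,t$, then $(W_1,\dots,W_4,X_1,\dots,X_t)$ is nondegenerate, because each $X_s$ introduces the new variable $\xi_s$.

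Take $n$ independent copies of all these variables, and apply $\mathrm{sgn}$ coordinatewise. Agents of type $g$ receive the initial vector $\mathrm{sgn}(W_g)/\sqrt n$. The instance of round $s$ is $\mathrm{sgn}(X_s)/\sqrt n$.

Call $\theta$ *intact* for a sequence of moves if none of its leaves is spoiled. In that case every covariance $\mathrm{Cov}(W_g,X_s)$ is $\pm1$, and the arcsine formula gives
$$\big|\mathbb E[\mathrm{sgn}(W_g)\,\mathrm{sgn}(X_s)]\big|=\frac2\pi\arcsin\frac1{\sqrt{(D+1)(D+6)}}>\frac{2}{\pi(D+4)}\ge\gamma$$
in each coordinate. Hoeffding's inequality now yields:

> **(∗)** If $\theta$ is intact, then outside an event of negligible $P_\theta$-probability, all the instances are legal and their initial labels are the signs of the covariances $\mathrm{Cov}(W_g,X_s)$.

**Definition 3.** A *script* of length $t$ is a sequence of $t$ moves, not depending on $n$, together with a transcript of each round for each $n\in\mathcal N$. A transcript consists of two *different* labels and a conversation. Let $\Omega$ be the event that the algorithm produces these transcripts. The *view* of an agent consists of its own $W_g$ and the variables $X_s$ of the rounds in which it takes part.

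For a fixed script,
$$\Omega=\bigcap_i\Omega_i,\qquad\text{where }\Omega_i\text{ depends only on the view of agent }i.\tag{2}$$
Indeed, let $\Omega_i$ be the event that agent $i$ produces its parts of the transcripts when it is fed its partners' parts.

### 4.3 Proof of the lower bound

We first show that the adversary can postpone the choice of leaves.

**Lemma 3.** *For a given script, whether $P_\theta(\Omega)$ is negligible does not depend on $\theta$.*

*Proof.* It suffices to change one leaf $\theta_{q,g}$. Divide the variables as follows.

- $Z$ consists of the templates of the $(q,g)$-moves.
- $Y$ consists of $W_g$ and the templates of all $(q',h)$-moves with $q'\ne q$.
- $U$ consists of the rest: the templates of pole moves and, for $h\ne g$, the variable $W_h$ and the templates of the $(q,h)$-moves.

The three members of quartet $q$ not of type $g$ have views inside $(U,Z)$. Every other agent has its view inside $(U,Y)$. By (2), $\Omega$ has the form required in Lemma 1.

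No symbol $e_{q,g,v}$ occurs in $(U,Y)$, so the law of $(U,Y)$ does not depend on $\theta_{q,g}$. In $(U,Z)$, the variables $f_{g,\ell}$ enter only through the symbols $e_{q,g,v}$. For every $\theta_{q,g}$, these symbols are independent standard Gaussians, independent of all the other ingredients of $(U,Z)$. So the law of $(U,Z)$ does not depend on $\theta_{q,g}$ either. Apply Lemma 1 in both directions. □

Call a script *feasible* if $P_\theta(\Omega)$ is not negligible. The next lemma says that another mistake is always available.

**Lemma 4.** *Suppose a feasible script of length $t<T$ has an intact $\theta$, and let $q$ be any quartet. Then the script has a feasible extension by a pole move, or by a $(q,g)$-move for some $g$.*

*Proof.* Work under $P_\theta$, and call the moves named in the statement *allowed*. For a template $X$ for round $t+1$, let $c_i(X)$ be the label that agent $i$, after $t$ rounds, gives to $\mathrm{sgn}(X)/\sqrt n$.

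Suppose that $P_\theta(\Omega,\ c_i(X)\ne c_j(X))$ is not negligible for some allowed move $(i,j,X)$. The new round has only $2^{O(b+1)}=e^{o(n)}$ possible transcripts. For each $n$, choose the most likely one within this event. This gives a feasible extension.

Suppose instead that all these probabilities are negligible. We derive a contradiction. Say that agent $i$ *accepts* $X$ if $P_\theta(\Omega,\ c_i(X)=+1)$ is not negligible. Two rules hold.

**(a)** If $(i,j,X)$ is allowed, then $i$ accepts $X$ exactly when $j$ does.

**(b)** If $X$ and $X'$ have equal covariances with each variable in the view of $i$, then $i$ accepts $X$ exactly when it accepts $X'$.

Rule (a) follows from our supposition. For (b), apply Lemma 1 with $U$ the view of $i$, with $Y$ the remaining variables of the script, and with $Z$ equal to $X$ under one law and $X'$ under the other. The laws agree on $(U,Y)$. They agree on $(U,Z)$ because all templates have the same variance. The event $\Omega$ depends on $(U,Y)$, and on $\Omega$ the label of $i$ is a function of $(U,Z)$.

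*Acceptance is constant along each path.* Fix $g$, and let $i_1,i_2,i_3$ be the members of quartet $q$ not of type $g$. Each past round involved only two agents. So we can partition $\{1,\dots,t\}$ into sets $R_1,R_2,R_3$ such that $i_k$ took part in no round of $R_k$.

The linear map $\eta\mapsto(\eta\cdot X_s)_{s\le t}$ from $\mathrm{span}(\xi_1,\dots,\xi_t)$ to $\mathbb R^t$ is triangular with positive diagonal, so it is invertible. Given $z,z'\in\Gamma_{q,g}$, define $\eta_1,\eta_2$ in this span by
$$\eta_k\cdot X_s=\begin{cases}(z'-z)\cdot X_s&\text{if }s\in R_1\cup\dots\cup R_k,\\0&\text{otherwise.}\end{cases}$$
Both vectors depend linearly on $z'-z$. So they have norm at most 1 whenever $\|z'-z\|$ is below a fixed positive number. For such $z,z'$, consider the four templates
$$[z],\qquad[z+\eta_1],\qquad[z+\eta_2],\qquad[z'].$$
The $k$-th step of this sequence changes the inner product with $X_s$ only for $s\in R_k$.

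These templates, and those seen by members of quartet $q$, involve only roots, noise symbols, and tree symbols of quartet $q$. All such symbols are independent under $P_\theta$, so inner products among these templates are covariances. The four templates also have the same covariance with each $W_h$, $h\ne g$.

Thus (b) applies to agent $i_k$ at step $k$. At each of the four templates, (a) transfers acceptance among $i_1,i_2,i_3$. So the three agents accept $[z]$ exactly when they accept $[z']$. Finitely many such steps cover $\Gamma_{q,g}$. Hence they accept $[p_{g-1}]$ exactly when they accept $[p_g]$.

The triples for $g$ and $g+1$ have a member in common. Therefore the triple for $g=1$ accepts $[p_0]$ exactly when the triple for $g=4$ accepts $[p_4]$.

*Acceptance differs at the two ends.* By (∗), outside a negligible event, the past instances are legal, and the instance for $[p_0]$ is legal with all initial labels $-1$. By faithfulness, some agent then labels it $-1$. On $\Omega$, every disagreement at $[p_0]$ has negligible probability. So no agent accepts $[p_0]$.

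In the same way, $P_\theta(\Omega,\ c_i([p_4])=-1)$ is negligible for every $i$. Since the script is feasible, every agent accepts $[p_4]$. This is the contradiction. □

**Theorem 3.** *Let $N\ge4$, $0<\gamma\le1/8$ and $b(n)=o(n)$. For all sufficiently large $n$,*
$$M(N,\gamma,n,b(n))\ \ge\ \left\lfloor\frac N4\right\rfloor\left(2^{\lfloor2/(\pi\gamma)\rfloor-4}-1\right).$$
*This holds even if all initial vectors and instances lie in $\{\pm1/\sqrt n\}^n$.*

*Proof.* Otherwise there is an infinite set $\mathcal N$ of dimensions with faithful algorithms that always make fewer than $T$ mistakes. Start from the empty script, which is feasible. We maintain the condition that each quartet has received at most $2^D-1$ non-pole moves. A move spoils at most one leaf, so an intact $\theta$ always exists.

While the length is below $T$, some quartet has received fewer than $2^D-1$ non-pole moves. Apply Lemma 4 to that quartet.

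We reach a feasible script of length $T$ with an intact $\theta$. By Lemma 3, $P_\theta(\Omega)$ is not negligible for this $\theta$. By (∗), for some $n\in\mathcal N$ the event $\Omega$ contains an outcome in which all instances are legal. That outcome is a legal run with $T$ mistakes, a contradiction. □

## 5. A NEARLY OPTIMAL DETERMINISTIC ALGORITHM

We now show that a bound independent of the dimension exists. Searching through all runs of a perceptron would put $1/\gamma^2$ in the exponent. To get close to $1/\gamma$, we need an approximate converse of Lemma 2: no path can cross large-margin boundaries much more gradually than that path does. This must hold even if the path crosses a boundary many times.

### 5.1 A separation lemma

Fix $\sigma\in(0,1]$, and put
$$A=\lceil81N/\sigma^2\rceil,\qquad R=\lfloor24/\sigma\rfloor+1,\qquad\varepsilon=A^{-2R}.$$

**Definition 4.** An *expert* is a tuple $E=(u_1^E,\dots,u_N^E)$ of vectors in the unit ball of a Euclidean space. A *probe* is a pair $\rho=(i,x)$, where $i$ is an agent and $x$ lies in that ball. Its value is $E(\rho)=u_i^E\cdot x$. An expert *supports* two probes if their values are both at least $\sigma$, or both at most $-\sigma$.

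Given a probability measure $\nu$ on a finite family of experts, two probes are *linked* if the experts that do not support them have mass at most $\varepsilon$.

**Lemma 5.** *There is no chain of probes $\rho_0,\dots,\rho_L$, with consecutive probes linked, such that $E(\rho_0)\le-\sigma$ and $E(\rho_L)\ge\sigma$ for every expert $E$.*

*Proof.* Suppose such a chain exists, and write $\rho_t=(i_t,x_t)$. We build distributions of larger and larger variance inside the unit ball.

A *crossing* is a set $S$ of experts together with an interval $[\alpha,\beta]$ of indices, such that $E(\rho_\alpha)\le-\sigma$ and $E(\rho_\beta)\ge\sigma$ for all $E\in S$. Its mass is $\nu(S)$. A *subcrossing* is a crossing obtained by shrinking the set and the interval.

A *block* in a crossing consists of an agent $i$, a distribution on $S$, and a distribution $\mu$ on $\{t\in[\alpha,\beta]:i_t=i\}$. These define random vectors $u=u_i^E$ and $x=x_t$, with means $\bar u$ and $\bar x$. The *spread* of the block is
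$$\big(\mathbb E\|u-\bar u\|^2\cdot\mathbb E\|x-\bar x\|^2\big)^{1/2}\le1 .$$
The block is *nonnegative* if $\bar u\cdot\bar x\ge0$, and *nonpositive* if $\bar u\cdot\bar x\le0$.

**Claim.** *Let $m\ge\varepsilon$. Suppose a crossing has mass at least $Am$, and each of its subcrossings of mass at least $m$ contains a nonnegative block of spread at least $s$. Then the crossing contains a block of spread at least $s+\sigma/24$.*

To prove the claim, let $(S,[\alpha,\beta])$ be the crossing, and put $K=\lceil8/\sigma\rceil+1\le10/\sigma$. We construct $NK$ blocks, using sets $S=S_1\supseteq S_2\supseteq\cdots$ of mass at least $m$.

Given $S_j$, let $t_j$ be the first $t\in[\alpha,\beta]$ at which $\{E\in S_j:E(\rho_t)\ge\sigma\}$ has mass at least $m$. This set and the interval $[\alpha,t_j]$ form a subcrossing. Choose in it a nonnegative block of spread at least $s$, and let $\mu_j$ be its distribution on indices.

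For every $t\in[\alpha,t_j]$,
$$\nu\{E\in S_j:E(\rho_t)>-\sigma\}\le m+\varepsilon\le2m.\tag{3}$$
Indeed, the set is empty for $t=\alpha$. For larger $t$, each of its members either fails to support $\rho_{t-1},\rho_t$ or has $E(\rho_{t-1})\ge\sigma$. Now define
$$S_{j+1}=\big\{E\in S_j:\ \mu_j\{t:E(\rho_t)>-\sigma\}\le\sigma/4\big\}.$$
By (3) and Markov's inequality, this removes mass at most $8m/\sigma$. In $NK$ steps we remove at most $80Nm/\sigma^2$, so mass at least $m$ always remains. Every $E\in S_{j+1}$ satisfies
$$\mathbb E_{t\sim\mu_j}E(\rho_t)\le-\sigma+(1+\sigma)\sigma/4\le-\sigma/2.\tag{4}$$

Some $K$ of the blocks have the same agent. Renumber them $1,\dots,K$ in order of construction, with means $\bar u_k,\bar x_k$. Nonnegativity gives $\bar u_k\cdot\bar x_k\ge0$, and (4) gives $\bar u_k\cdot\bar x_{k-1}\le-\sigma/2$.

The numbers $\bar u_1\cdot(\bar x_k-\bar x_{k-1})$, for $2\le k\le K$, sum to at most 2. So one of them is at most $\sigma/4$. For that $k$,
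$$(\bar u_k-\bar u_1)\cdot(\bar x_k-\bar x_{k-1})\ge\sigma/4.\tag{5}$$

Mix the blocks $1,k-1,k$ with weights $1/3$, counting block 1 twice if $k=2$. By the law of total variance, the variance of $u$ in the mixture is at least its average over the three blocks plus $\|\bar u_k-\bar u_1\|^2/6$. The same holds for $x$, with $\|\bar x_k-\bar x_{k-1}\|^2/6$. By the Cauchy–Schwarz inequality and (5), the spread of the mixture is at least
$$s+\|\bar u_k-\bar u_1\|\,\|\bar x_k-\bar x_{k-1}\|/6\ \ge\ s+\sigma/24 .$$
This proves the claim. By negating all experts and reversing the chain, the claim also holds with "nonpositive" in place of "nonnegative".

We now show by induction on $r$ that every crossing of mass at least $A^{2r}\varepsilon$ contains a block of spread at least $r\sigma/24$. The case $r=0$ is immediate.

For the step, let $m=A^{2r}\varepsilon$, and take a crossing of mass at least $A^2m$. Call a block *good* if its spread is at least $r\sigma/24$. If every subcrossing of mass at least $Am$ contains a good nonnegative block, apply the claim with $Am$ in place of $m$.

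Otherwise, some subcrossing of mass at least $Am$ contains no good nonnegative block. By induction, each of its own subcrossings of mass at least $m$ contains a good block, which must be nonpositive. Apply the nonpositive form of the claim to it. This completes the induction.

The whole chain, with all the experts, is a crossing of mass $1=A^{2R}\varepsilon$. So it contains a block of spread at least $R\sigma/24>1$, which is impossible. □

### 5.2 The ledger algorithm

Put $\sigma=\gamma/4$ and $H=\lceil3N/(\varepsilon\sigma^2)\rceil$. Experts and probes will live in $\mathbb R^H$, whose first basis vector is denoted by $e$. We first describe the algorithm with long messages.

**Ledgers.** Each agent holds a *ledger*, which is a list of entries $(i,j,\kappa_i,\kappa_j)$ with $i<j$, initially empty. An entry records a mistake between $i$ and $j$. It contains a *code* of the instance from each of the two agents. The instance itself is remembered only by them.

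**Codes.** The leader's code of $x$ is $\kappa_1(x)=\mathrm{sgn}(w_1\cdot x)\,e$.

A follower $i$ lists, in order, the instances of those entries of its current ledger that name it. It appends $x$ and applies the Gram–Schmidt procedure, skipping dependent vectors. Its code $\kappa_i(x)$ is the coordinate vector of $x$ in the resulting orthonormal system, padded with zeros to length $H$ and truncated toward zero to multiples of $\gamma/(2\sqrt H)$. The code has norm at most 1, and the truncation error has norm at most $\gamma/2$. Codes are well defined as long as the ledger has fewer than $H$ entries.

**Experts.** A ledger determines a weighted family of experts. The empty ledger gives one expert $(e,0,\dots,0)$, of weight 1.

When an entry $(i,j,\kappa_i,\kappa_j)$ is appended, the experts that support the probes $(i,\kappa_i)$ and $(j,\kappa_j)$ are kept. Every other expert is replaced by two children, indexed by $y=\pm1$, each with a quarter of its weight. In child $y$, for each follower $k\in\{i,j\}$ with $y\,u_k\cdot\kappa_k<\sigma$, the vector $u_k$ is replaced by the projection of $u_k+\sigma y\kappa_k$ onto the unit ball.

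**Concepts.** Let $\nu$ be the normalized weights given by the ledger of agent $i$. The agent labels $x$ by $+1$ exactly when the probe $(i,\kappa_i(x))$ is joined to $(1,e)$ by a chain of links.

Every expert has $u_1=e$. So by Lemma 5, the probe $(1,-e)$ is not joined to $(1,e)$. Hence the leader keeps its initial labels, and the algorithm is faithful.

**Adaptation.** Order ledgers by length, breaking ties lexicographically. At a mistake, each of the two agents sends a *packet* containing its ledger and its code of the instance. If the ledgers differ, the agent with the smaller one adopts the larger. If they are equal, both agents append the new entry and remember the instance.

The length of an agent's ledger never decreases. So each agent helps to create at most one ledger of each length. Every nonempty prefix of a ledger was itself created by the pair named in its last entry. Thus an agent that adopts a ledger knows the instances of all the entries that name it.

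### 5.3 Proof of convergence

Each entry removes a fixed fraction of the total weight, while one line of experts keeps a substantial weight.

**Lemma 6.** *Every ledger that is created has fewer than $H$ entries.*

*Proof.* Consider a ledger of length $\ell$ at its creation. By induction, its proper prefixes have fewer than $H$ entries, so its codes are well defined.

When an entry was appended, the two agents held the same ledger and gave different labels. Their probes were therefore not linked. So more than a fraction $\varepsilon$ of the weight was halved. The total weight is now at most $(1-\varepsilon/2)^\ell$.

For a follower $k$, take the Gram–Schmidt system of all its instances in this ledger. Let $w^{(k)}\in\mathbb R^H$ list the inner products of $w_1$ with that system, padded with zeros. Then $\|w^{(k)}\|\le1$. The systems used for earlier codes are initial segments of this one. So for every entry naming $k$, with instance $x$ and leader's label $y$,
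$$y\,w^{(k)}\cdot\kappa_k\ \ge\ y\,w_1\cdot x-\gamma/2\ \ge\ 2\sigma .$$

Follow the line of experts that takes, at each split, the child indexed by the leader's label $y$. An expert that splits has $y\,u_k\cdot\kappa_k<\sigma$ for at least one of the two named agents. That agent is a follower, because $y\,u_1\cdot\kappa_1=1$. Its vector is therefore updated.

On this line, every update of $u_k$ changes $\|u_k-w^{(k)}\|^2$ by at most
$$2\sigma y\,\kappa_k\cdot(u_k-w^{(k)})+\sigma^2\le-\sigma^2,$$
since projection onto the ball does not increase the distance. The squared distance starts at no more than 1. So the line splits at most $N/\sigma^2$ times, and
$$4^{-N/\sigma^2}\le(1-\varepsilon/2)^\ell .$$
This gives $\ell\le2N\ln4/(\varepsilon\sigma^2)<H$. □

**Theorem 4.** *There is an absolute constant $C$ such that, for all $N\ge2$, $\gamma\in(0,1]$ and $n$,*
$$M(N,\gamma,n,4)\le(N/\gamma)^{C/\gamma}.$$

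*Proof.* At most $N/2$ ledgers of each positive length are created, and each agent's ledger only moves up in the order. By Lemma 6, there are at most $N^2H/2$ ledger changes in total. Every exchange of packets causes at least one. Packets can be encoded with a fixed length $B=O(H^2\log(NH/\gamma))$.

To use only four bits, each pair spreads an exchange over a *session* of up to $B$ mistakes. At a mistake, each agent first sends one bit saying whether its ledger has changed since the pair's open session began. If either ledger has changed, that session is abandoned. If no session is now open, the agents open one on the current instance and prepare their packets. Each agent then sends the next bit of its packet.

When the packets are complete, the agents close the session and adapt as above. At that moment neither ledger has changed since the session opened. So the instance that opened it is still a mistake for their current concepts, and the preceding analysis applies.

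Each completed session causes a ledger change. Each ledger change causes at most $N-1$ sessions to be abandoned, and at most $N^2/2$ sessions remain open. So the number of mistakes is at most
$$B\,(N\cdot N^2H/2+N^2/2)\le BN^3H .$$
Finally, $1/\varepsilon=(N/\gamma)^{O(1/\gamma)}$, and hence the same bound holds for $H$ and $B$. □

### 5.4 Discussion

Three hypotheses of Theorem 3 cannot be dropped. Theorem 1 shows that four agents are needed, and Theorem 2 shows that secret coins remove the exponential cost. The restriction $b=o(n)$ is also needed. In the Boolean case, $n$ bits carry the leader's vector. If followers hold a constant concept until they receive it, then at most $N-1$ mistakes occur.

The proof of Theorem 3 plays only rounds that are mistakes. So it also covers algorithms that adapt after successful rounds. It remains valid if the schedule, labels and messages are broadcast to everyone, because (2) and rule (b) still hold. The essential feature is that each *instance* is seen by only two agents.

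The role of randomness differs sharply from the single-agent case. With a teacher, $\lfloor1/\gamma^2\rfloor$ orthonormal instances with random labels force any learner to err on half of them in expectation. So in high dimension, coins save a single learner only a constant factor. For four agents with short messages, they save an exponential factor.

## 6. CONCLUSION AND FUTURE WORK

We have studied what the margin of the initial concepts guarantees for faithful mutual learning with worst-case pairs and instances. Up to three deterministic agents retain a perceptron bound. For any fixed larger population, in sufficiently high dimension and with a message budget between four and $o(n)$ bits, the optimal deterministic bound lies between $2^{\Omega(1/\gamma)}$ and $2^{O(\log(1/\gamma)/\gamma)}$ as $\gamma\to0$.

Several questions remain open. We have not removed the logarithmic factor in the exponent, and our two bounds depend differently on $N$. The lower bound gives no explicit estimate of the dimension it needs, and it says nothing about expected mistakes when pairs are drawn at random. The ledger algorithm uses names and is not computationally efficient. It would be useful to know whether anonymous agents who exchange only labels can attain its bound.
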